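# Market equilibria for economies of scale without differential pricing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jain, Vazirani and Ye (2005) obtained equilibria for Fisher markets with submodular economies of scale by quoting each buyer her own prices. We ask what is lost if each good must instead carry one tariff, a charge depending on the quantity bought, that is posted to all buyers. Suppose that the supply needed to serve a set of buyers is a concave function of its size. We show:

1. For monotone, concave utilities that are homogeneous of degree one, there is an equilibrium with convex tariffs whose Nash welfare is within a factor $e^{1/e}+\epsilon\approx1.445$ of that under differential pricing. No tariffs, convex or not, guarantee a smaller constant, even for linear utilities and equal incomes.

2. For linear utilities and given supplies, an exact equilibrium with this guarantee can be computed in polynomial time.

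3. For linear utilities, if each buyer is to be protected individually, the worst-case loss is exactly $1+\ln R$. Here $R$ is the largest ratio between two positive payments for the same good under differential pricing.

## 1 Introduction

Jain, Vazirani and Ye [10] extended the Eisenberg–Gale program [4] to goods that become cheaper to provide as more buyers share them. A submodular function specifies the supply needed to serve each set of buyers, and a *trading cone* turns this function into constraints on allocations. Their equilibrium maximizes Nash welfare, the money-weighted geometric mean of the utilities. It requires differential pricing: two buyers who cost the same to serve may be quoted very different prices, because their tastes or incomes differ.

How much does this discrimination achieve? If the alternative is one price per unit, it achieves a great deal: with $n$ buyers, uniform prices can lose a factor $\Omega(n/\log n)$ of Nash welfare. But a seller who may not look at the buyer can still look at the quantity. We allow one *tariff* per good, the same for everybody.

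Our first result determines the resulting loss when the cost of serving a set depends only on its size. For monotone, concave utilities homogeneous of degree one, increasing-block tariffs lose at most $e^{1/e}+\epsilon$. Every buyer gets an optimal bundle, all money is spent and all supply is used. A matching lower bound holds against arbitrary tariffs. For general submodular functions the upper bound is multiplied by the largest ratio $\kappa$ between the costs of two sets of equal size. This dependence on $\kappa$ is necessary up to a logarithm.

That existence proof uses a fixed point. Its direct algorithmic version asks for an equilibrium with separable piecewise-linear concave utilities, a problem that is PPAD-hard in general [2]. Our second result avoids this for linear utilities and costs that depend on size. We clear the market by stretching each tariff along the quantity axis, leaving the money axis alone. The problem then becomes a spending constraint market [16], which Végh [17] solves in strongly polynomial time, and the constant is unchanged. We do not know a polynomial time algorithm for general homogeneous utilities.

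Our third result, in the same linear setting, concerns individual buyers. Tariffs can reproduce every payment made under differential pricing while giving each buyer a $1/(1+\ln R)$ fraction of her utility. This fraction is optimal.

The closest earlier work is by Garg, Tao and Végh [6]. They show that in a market of ordinary goods with concave utilities, every equilibrium at linear prices has at least $e^{-1/e}$ of the maximum Nash welfare, and that this is tight. The constant in our upper bounds is theirs, and Lemma 3.1 is in essence their bound. What we add is the passage from a trading cone to tariffs, the algorithm, and a lower bound that holds however the tariffs are chosen.

Personalized prices for shared goods go back to Lindahl; see Foley [5]. They are also used in the recent treatment of mixed markets by Tao, Xing and Zheng [15]. Anonymous prices for shared goods have been studied in Tiebout economies [3], in Bayesian mechanism design [14], and for revenue in data markets [1]. Garg, Goel and Plaut [7] show that uniform prices can give poor Nash welfare in public decision-making. Goel, Hulett and Plaut [8] and Goel and Plaut [9] use nonlinear anonymous prices for ordinary goods, to reach objectives other than Nash welfare. Section 6 adapts the familiar payment formula and equal-revenue construction of one-dimensional pricing; see [13].

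## 2 The model

There is a set $N$ of $n$ buyers and a set $G$ of goods. Buyer $i$ has money $m_i>0$, scaled so that $\sum_i m_i=1$. Her utility $u_i:\mathbf R_+^G\to\mathbf R_+$ is continuous, monotone, concave, homogeneous of degree one, and not identically zero. The homothetic, quasi-concave utilities of [10] take this form after the monotone transformation given there. A utility is *linear* if $u_i(y)=\sum_j u_{ij}y_j$. When all utilities are linear, we assume that each good is valued by some buyer.

In an allocation $x$, the bundle of buyer $i$ is $x_i$, and $x^j=(x_{ij})_{i\in N}$ lists the amounts of good $j$. We write $q^+=\max(q,0)$, and $\mathbf 1$ for the all-ones vector.

Good $j$ has a supply $d_j>0$ and a monotone submodular function $f_j$ on $N$ that is zero only at the empty set. Serving each buyer in $T$ with one unit takes $f_j(T)$ units of supply. By Theorem 5.1 of [10], an allocation is *feasible* when $C_j(x^j)\le d_j$ for all $j$, where

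$$C_j(\xi)=\int_0^\infty f_j(\{i:\xi_i>s\})\,ds .$$

This is the Lovász extension of $f_j$ [11]. It is continuous, convex, monotone and homogeneous of degree one. For $a\ge0$ it satisfies

$$C_j(\xi+a\mathbf 1)=C_j(\xi)+af_j(N). \tag{2.1}$$

Good $j$ is *symmetric* if $f_j(T)=c_j(|T|)$. In that case $c_j$ is nondecreasing and concave. The two extremes are *exclusive* goods, with $C_j(\xi)=\sum_i\xi_i$, and *nonexclusive* goods, with $C_j(\xi)=\max_i\xi_i$. The *skew* of the market is

$$\kappa=\max\{f_j(T)/f_j(T') : j\in G,\ |T|=|T'|\ge1\}.$$

Thus $\kappa=1$ exactly when all goods are symmetric.

The Nash welfare of $x$ is $W(x)=\prod_i u_i(x_i)^{m_i}$. The equilibrium of [10] is a feasible allocation $x^*$ maximizing $W$. We write $W^*=W(x^*)$, which is positive.

A *tariff* is a function $t_j:\mathbf R_+\to[0,\infty]$ with $t_j(0)=0$. A bundle $y$ costs $t(y)=\sum_j t_j(y_j)$. A *block tariff* is one that is finite, convex and piecewise linear, and hence nondecreasing.

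An *outcome* consists of one tariff per good and an allocation $x$ such that:

1. The allocation $x$ is feasible.
2. For each $i$, the bundle $x_i$ maximizes $u_i$ over all $y\in\mathbf R_+^G$ with $t(y)\le m_i$.

An outcome is a *tariff equilibrium* if in addition:

3. All supply is used: $C_j(x^j)=d_j$ for every $j$.
4. All money is spent: $t(x_i)=m_i$ for every $i$.

Our positive results give equilibria with block tariffs. Our lower bounds for tariffs hold for all outcomes.

**Remark.** If there are producers, as in [10], take $d_j$ to be their net output in the equilibrium with differential pricing, and do not offer goods with zero net output. A tariff equilibrium uses the same supplies and collects the same total money. So the producers can keep their plans, prices and profits, provided that receipts are pooled across goods. In Section 6 no pooling is needed.

## 3 Obtaining one tariff per good from differential prices

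The main theorem is the following.

**THEOREM 3.1.** *For every market and every $0<\epsilon<1$, there is a tariff equilibrium with block tariffs whose allocation satisfies*

$$W(x)\ \ge\ (1-\epsilon)\,e^{-1/e}\,W^*/\kappa .$$

*In particular, if all goods are symmetric, then $W(x)\ge(1-\epsilon)e^{-1/e}W^*$.*

We look for tariffs at which a scaled copy of $x^*$ is affordable to the buyers collectively. The first lemma shows that this suffices.

**LEMMA 3.1.** *Let $\tau$ be block tariffs and $z$ an allocation with $\sum_i\tau(z_i)\le1$. Put $r_i=\max(1,\tau(z_i)/m_i)$. Then $\tau(z_i/r_i)\le m_i$ for every $i$, and $\prod_i r_i^{m_i}\le e^{1/e}$.*

*Proof.* Since $\tau$ is convex and $\tau(0)=0$, we have $\tau(z_i/r_i)\le\tau(z_i)/r_i\le m_i$. Also $\ln\max(1,r)\le r/e$ for all $r\ge0$. Hence $\sum_i m_i\ln r_i\le\sum_i\tau(z_i)/e\le1/e$. ∎

Next we replace the trading cone by constraints that are additive over buyers and treat all buyers alike. Let $z=(1-\epsilon)x^*/\kappa$. Choose $\eta>0$ with $\kappa\eta f_j(N)\le\epsilon d_j$ for all $j$. Define

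$$S_j=\{0\}\cup\{z_{ij}:i\in N\},\qquad \sigma_{js}=\eta+\sum_i(z_{ij}-s)^+\quad(s\in S_j).$$

One may think of "consumption of good $j$ in excess of $s$" as a commodity with supply $\sigma_{js}$.

**LEMMA 3.2.** *If $\xi\in\mathbf R_+^N$ and $\sum_i(\xi_i-s)^+\le\sigma_{js}$ for all $s\in S_j$, then $C_j(\xi)\le d_j$.*

*Proof.* Fix $k$, and let $s$ be the $k$-th largest coordinate of $z^j$. The $k$ largest coordinates of $\xi$ sum to at most

$$ks+\sum_i(\xi_i-s)^+\ \le\ ks+\sum_i(z_{ij}-s)^++\eta .$$

The right side is $\eta$ plus the sum of the $k$ largest coordinates of $z^j$. So for each $k$, the sum of the $k$ largest coordinates of $\xi$ is at most the corresponding sum for $\zeta=z^j+\eta\mathbf 1$. By the standard characterization of weak majorization [12], $\xi$ is coordinatewise at most a convex combination of permutations of $\zeta$.

A permutation preserves the size of each level set, so it multiplies $C_j$ by at most $\kappa$. Monotonicity, convexity and (2.1) now give

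$$C_j(\xi)\le\kappa C_j(\zeta)\le(1-\epsilon)d_j+\epsilon d_j=d_j .\qquad∎$$

*Proof of Theorem 3.1.* Let $\lambda$ range over the probability vectors indexed by the pairs $(j,s)$ with $s\in S_j$. Define block tariffs

$$\tau_j^\lambda(q)=\sum_{s\in S_j}\lambda_{js}\,\frac{(q-s)^+}{\sigma_{js}} .$$

Fix $H>\max_j\sigma_{j0}$. For $w\in[0,H]^{N\times G}$, put

$$D_{js}(w)=\sum_i\frac{(w_{ij}-s)^+}{\sigma_{js}},\qquad a_j(w)=\frac{(d_j-C_j(w^j))^+}{f_j(N)} .$$

Here $w$ records paid purchases. The vector $a(w)$ is a free allowance, given to every buyer, that absorbs unused supply.

Map $(\lambda,w)$ to the set of pairs $(\lambda',w')$ such that:

- $\lambda'$ maximizes $\sum_{j,s}\lambda'_{js}D_{js}(w)$;
- for each $i$, $w_i'$ maximizes $u_i(a(w)+y)$ over $y\in[0,H]^G$ with $\tau^\lambda(y)\le m_i$.

The budget sets are compact and convex. They vary continuously with $\lambda$, because $\tau^\lambda$ is convex and $\tau^\lambda(0)=0<m_i$. The objectives are continuous, and concave in the variables being chosen. By the theorems of Berge and Kakutani there is a fixed point $(\lambda,w)$. Write $\tau=\tau^\lambda$ and $a=a(w)$.

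At the fixed point,

$$\max_{j,s}D_{js}(w)=\sum_{j,s}\lambda_{js}D_{js}(w)=\sum_i\tau(w_i)\le1 .$$

By Lemma 3.2, $C_j(w^j)\le d_j$. Taking $s=0$ also gives $w_{ij}\le\sigma_{j0}<H$. Define

$$x_i=a+w_i,\qquad t_j(q)=\tau_j((q-a_j)^+).$$

These are block tariffs, and (2.1) gives $C_j(x^j)=d_j$.

We check that $x_i$ is optimal for buyer $i$. The bound $H$ is not attained, so by concavity $w_i$ maximizes $u_i(a+y)$ over all $y\ge0$ with $\tau(y)\le m_i$. If $t(y)\le m_i$, then $y\le a+(y-a)^+$ and $\tau((y-a)^+)\le m_i$. Hence $u_i(y)\le u_i(x_i)$.

The definition of $\sigma_{js}$ gives $\sum_i\tau(z_i)\le1$. Since $t\le\tau$, Lemma 3.1 shows that buyer $i$ can afford $z_i/r_i$. Therefore

$$u_i(x_i)\ge u_i(z_i)/r_i>0,\qquad W(x)\ge e^{-1/e}W(z)=(1-\epsilon)e^{-1/e}W^*/\kappa .$$

Finally, if $t(x_i)<m_i$, a slightly larger multiple of $x_i$ would be affordable and strictly better. So all money is spent. ∎

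**Remark.** Suppose that for each $j$ the buyers are partitioned into classes, and that $f_j$ is invariant under permutations within classes. Use a separate family of thresholds for each good and class, and take $z=(1-\epsilon)x^*$. The proof of Lemma 3.2 then involves only permutations that preserve $C_j$. We obtain one tariff per good and class, with the bound $(1-\epsilon)e^{-1/e}W^*$ and no factor $\kappa$. So for this guarantee it suffices to distinguish buyers whom the technology itself distinguishes.

## 4 The spending constraint market yielding tariffs for linear utilities

In this section the utilities are linear and the goods are symmetric. The numbers $m_i,u_{ij},d_j$ and $c_j(1),\dots,c_j(n)$ are rational and given explicitly.

**THEOREM 4.1.** *Let $z$ be a rational allocation with $z_{ij}>0$ and $C_j(z^j)<d_j$ for all $i,j$. In strongly polynomial time one can compute a tariff equilibrium with block tariffs and $W(x)\ge e^{-1/e}W(z)$. Consequently, an exact tariff equilibrium with $W(x)\ge(1-\epsilon)e^{-1/e}W^*$ can be computed in time polynomial in the input size and $\log(1/\epsilon)$.*

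We use the following result on *spending constraint markets* [16, 17]. Each good has unit supply. For each buyer $i$ and good $j$ there is a nonincreasing step function $\phi_{ij}$, defined for sums up to her budget. At prices $P$, spending $b_{ij}$ on each good $j$ gives her utility

$$\sum_j\frac1{P_j}\int_0^{b_{ij}}\phi_{ij}(b)\,db .$$

Suppose that each $\phi_{ij}$ is either zero or everywhere positive, and that every buyer and every good has a positive one. Then there are positive prices $P$ and spendings $b$ such that each buyer spends all her money, does so optimally, and $P_j$ equals the total spent on $j$. These can be computed in strongly polynomial time [17, Section 6.3].

Our first lemma shows that with linear utilities, unused supply can be handed out afterwards.

**LEMMA 4.1.** *Let $(t,w)$ be an outcome with block tariffs in which all money is spent. Then there is a tariff equilibrium with block tariffs and allocation $x\ge w$ in which each buyer pays the same amount for each good as before.*

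*Proof.* Let $a_j=(d_j-C_j(w^j))/f_j(N)$. Put $x_i=w_i+a$, and post the tariffs $q\mapsto t_j((q-a_j)^+)$. Payments are unchanged, and all supply is used by (2.1). If buyer $i$ can afford $y$ at the new tariffs, she could afford $(y-a)^+$ at the old ones. Hence

$$u_i(y)\le u_i(a)+u_i((y-a)^+)\le u_i(a)+u_i(w_i)=u_i(x_i).\qquad∎$$

We now fix the shape of each tariff by charging marginal cost at $z$. Let $\delta_j(k)=c_j(k+1)-c_j(k)$ for $k<n$, and $\delta_j(n)=0$. Define

$$n_j(s)=|\{i:z_{ij}>s\}|,\qquad \tau_j(q)=\int_0^q\delta_j(n_j(s))\,ds,\qquad F_j=C_j(z^j)-\sum_i\tau_j(z_{ij}).$$

Both $n_j$ and $\delta_j$ are nonincreasing. So $\tau_j$ is a block tariff with at most $n+1$ pieces, and its last slope is $c_j(1)>0$. The number $F_j$ is the part of the cost that marginal cost pricing fails to recover.

**LEMMA 4.2.** *We have $F_j\ge0$, and $C_j(\xi)\le F_j+\sum_i\tau_j(\xi_i)$ for all $\xi\in\mathbf R_+^N$.*

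*Proof.* Since $c_j$ is concave and nondecreasing,

$$c_j(l)\le\big[c_j(k)-k\delta_j(k)\big]+l\,\delta_j(k)\qquad(0\le k,l\le n).$$

Put $k=n_j(s)$ and $l=|\{i:\xi_i>s\}|$, and integrate over $s$. The three terms integrate to $C_j(\xi)$, $F_j$ and $\sum_i\tau_j(\xi_i)$, respectively. The case $\xi=0$ gives $F_j\ge0$. ∎

*Proof of Theorem 4.1.* Define

$$\alpha_{ij}=\frac{u_{ij}z_{ij}}{u_i(z_i)},\qquad V_j=\sum_i m_i\alpha_{ij},\qquad \beta=\sum_j V_j\frac{d_j-F_j}{d_j},\qquad \gamma_j=\frac{V_j}{\beta d_j}.$$

Then $\sum_j\alpha_{ij}=1$, $V_j>0$ and $\sum_jV_j=1$. Moreover $d_j-F_j>\sum_i\tau_j(z_{ij})\ge0$. So $\beta>0$ and

$$\sum_j\sum_i\gamma_j\tau_j(z_{ij})\ \le\ \sum_j\gamma_j(d_j-F_j)=1. \tag{4.1}$$

We will post tariffs of the form

$$t_j(q)=\gamma_j\tau_j(\pi_jq),$$

with factors $\pi_j>0$ still to be determined. Let $g_j(b)=\max\{q:\gamma_j\tau_j(q)\le b\}$ for $b\ge0$. This function is increasing, concave and piecewise linear, and $\gamma_j\tau_j(g_j(b))=b$. Spending $b$ on good $j$ buys $g_j(b)/\pi_j$ units.

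Form a spending constraint market as follows. It contains the original buyers, with $\phi_{ij}=u_{ij}\gamma_jd_j\,g_j'$. For each $j$ with $F_j>0$, it also contains an extra buyer who has money $\gamma_jF_j$ and wants only good $j$. Compute an equilibrium $(P,b)$, and put

$$\pi_j=\frac{P_j}{\gamma_jd_j},\qquad w_{ij}=\frac{g_j(b_{ij})}{\pi_j}\qquad(i\in N,\ j\in G).$$

*Optimal bundles.* The objective of buyer $i$ in the spending constraint market equals

$$\sum_j u_{ij}\,\frac{g_j(b_{ij})-g_j(0)}{\pi_j}.$$

Up to an additive constant, this is her utility from spending $b_i$ at the tariffs $t$. So $w_i$ is an optimal bundle, and $t(w_i)=m_i$.

*Feasibility.* Market clearing says that

$$\gamma_jd_j\pi_j=\gamma_jF_j+\sum_{i\in N}b_{ij}. \tag{4.2}$$

By Lemma 4.2,

$$\pi_jC_j(w^j)=C_j(\pi_jw^j)\le F_j+\sum_{i\in N}b_{ij}/\gamma_j=\pi_jd_j .$$

*Welfare.* Sum (4.2) over $j$ and use the equality in (4.1). This gives

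$$\sum_j\gamma_jd_j\pi_j=\sum_j\gamma_jF_j+1=\sum_j\gamma_jd_j .$$

Multiplying by $\beta$, we get $\sum_jV_j\pi_j=1$. By the inequality of arithmetic and geometric means,

$$\prod_j\pi_j^{V_j}\le1. \tag{4.3}$$

By (4.1), Lemma 3.1 applies to the tariffs $\gamma_j\tau_j$ and the allocation $z$. Let $r_i$ be the numbers it provides. At the tariffs $t$, buyer $i$ can afford the bundle with coordinates $z_{ij}/(r_i\pi_j)$. Hence

$$u_i(w_i)\ \ge\ \frac{u_i(z_i)}{r_i}\sum_j\frac{\alpha_{ij}}{\pi_j}\ \ge\ \frac{u_i(z_i)}{r_i}\prod_j\pi_j^{-\alpha_{ij}} .$$

Raise this to the power $m_i$ and multiply over $i$. With (4.3) we obtain

$$W(w)\ \ge\ e^{-1/e}\,W(z)\prod_j\pi_j^{-V_j}\ \ge\ e^{-1/e}\,W(z).$$

Lemma 4.1 turns $(t,w)$ into an equilibrium. Apart from the one call to [17], the construction uses only sorting and evaluation of the rational formulas above. This proves the first statement.

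For the second, solve the convex program of [10] by the ellipsoid method, obtaining a feasible rational $x'$ with $W(x')\ge(1-\epsilon/3)W^*$. Apply the first statement to

$$z_{ij}=\Big(1-\frac{2\epsilon}3\Big)x'_{ij}+\frac{\epsilon}{3}\cdot\frac{d_j}{c_j(n)} .$$

This allocation is positive, $C_j(z^j)\le(1-\epsilon/3)d_j$, and $W(z)\ge(1-\epsilon)W^*$. ∎

## 5 The constant cannot be improved

**THEOREM 5.1.** *For every $\epsilon>0$ there is a market with linear utilities, equal incomes, and only exclusive and nonexclusive goods, in which every outcome satisfies $W(x)\le(e^{-1/e}+\epsilon)W^*$.*

In the market we construct, one group of buyers needs exclusive goods. A second group is well served by nonexclusive goods but also has a slight taste for the exclusive ones. Differential prices keep the second group away from the exclusive goods by charging it heavily for the nonexclusive ones. We spread its interests over many scales, so that no single set of tariffs can do the same.

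Fix a rational $\beta\in(0,1)$ and an integer $K\ge2$, and put $L=K^2$. For convenience, rescale money so that each buyer has one unit. Take a complete $K^3$-ary tree with levels $0,\dots,L$. Each leaf is a nonexclusive good with supply 1. There are two kinds of buyers.

- There are $n_0$ *specialists*. Each has her own set of $K$ exclusive goods, each with supply $1/K$. Her utility is the total amount she receives of these goods.
- Each level of the tree has $Q$ *tree buyers*, divided equally among its nodes. A buyer $i$ at node $v$ has utility $A_i+h_i/K$. Here $A_i$ is her average amount of the goods at the leaves of the subtree of $v$, and $h_i$ is her total amount of all exclusive goods.

Choose $Q$ and $n_0$ so that the division is exact and $n_0=\beta n$, where $n=n_0+(L+1)Q$. Giving the leaves to everyone and each exclusive good to its specialist shows that $W^*\ge1$.

Fix any outcome. Let $\rho$ be the largest utility of a specialist. Let $\bar A_\ell$ and $\bar h_\ell$ be the averages of $A_i$ and $h_i$ over the buyers at level $\ell$.

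**LEMMA 5.1.** *For $0\le\ell<L$,*

$$\bar A_{\ell+1}+\frac{\bar h_{\ell+1}}K\ \ge\ \bar A_\ell+\frac\rho K-\frac2{K^2}.$$

*Proof.* Take the bundle of a specialist with utility $\rho$. Keep only her own $K$ goods, and then drop the one on which she spends most. The remaining bundle $Y$ costs at most $1-1/K$ and contains at least $\rho-1/K$ units of exclusive goods.

Let $i'$ be a buyer at level $\ell$, and let $v$ be a child of her node. Let $Z(i',v)$ be the restriction of her bundle to the leaves of the subtree of $v$, and let $A(i',v)\le1$ be her average amount of those goods. The average of $A(i',v)$ over the children $v$ is $A_{i'}$.

Call $(i',v)$ *expensive* if $Z(i',v)$ costs more than $1/K$. For each $i'$, at most $K$ of the $K^3$ children are expensive.

Let $i$ be a buyer at $v$. If $(i',v)$ is not expensive, she can afford $Y+Z(i',v)$, since the two bundles involve different goods. Then

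$$A_i+h_i/K\ \ge\ A(i',v)+\rho/K-1/K^2 .$$

If it is expensive, she can still afford $Y$. The same inequality then holds with 1 subtracted on the right.

Now choose $i'$ uniformly from level $\ell$, then $v$ uniformly among the children of her node, then $i$ uniformly among the buyers at $v$. The buyer $i$ is uniform on level $\ell+1$, and $(i',v)$ is expensive with probability at most $1/K^2$. Taking expectations proves the lemma. ∎

*Proof of Theorem 5.1.* Sum Lemma 5.1 over $\ell$. Since $\bar A_L-\bar A_0\le1$ and $L=K^2$, we get

$$\sum_{\ell=1}^L\bar h_\ell\ \ge\ L(\rho-2/K)-K\ =\ L(\rho-3/K).$$

Let $\bar\rho\le\rho$ be the average utility of the specialists. The total supply of exclusive goods is $n_0$, so

$$QL(\bar\rho-3/K)+n_0\bar\rho\le n_0 .$$

Also $QL+n_0=n-Q\ge nL/(L+1)$. It follows that

$$\bar\rho\le\beta(1+1/L)+3/K\le\beta+4/K .$$

The average utility of the tree buyers is at most

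$$1+\frac{n_0}{K(n-n_0)}=1+\frac{\beta}{K(1-\beta)} .$$

Apply the inequality of arithmetic and geometric means within each of the two groups:

$$W(x)\le\Big(\beta+\frac4K\Big)^{\beta}\Big(1+\frac{\beta}{K(1-\beta)}\Big)^{1-\beta}.$$

The right side tends to $\beta^\beta$ as $K\to\infty$. Taking $\beta$ close to $1/e$ completes the proof. ∎

**Remark.** Nonlinearity of the tariffs is essential. Take $n\ge3$ buyers with equal incomes, and $k=\lfloor n/\ln n\rfloor$ nonexclusive goods with supply 1. For each good, one buyer wants only that good. The other $n-k$ buyers have utility $\sum_jx_{ij}$. Then $W^*=k^{1-k/n}\ge k/e$.

Under uniform prices per unit, each price is at least $1/n$, since otherwise the buyer who wants only that good would demand more than its supply. So every buyer has utility at most 1, and the loss is $\Omega(n/\log n)$.

**Remark.** The factor $\kappa$ in Theorem 3.1 is needed up to a logarithm. Let $\kappa>e$, and take $n=\lceil\ln\kappa\rceil$ buyers with equal incomes. There is one good, with supply $n$, and $u_i(q)=q$. Let $f$ be additive, with weight $\kappa$ for one buyer and 1 for the others. Then $W^*=\kappa^{-1/n}\ge1/e$.

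In any outcome all buyers solve the same problem, so they receive the same amount, which is at most $n/\kappa$. The loss is at least $\kappa/(e\lceil\ln\kappa\rceil)$.

## 6 Guarantees for individual buyers

Nash welfare allows a few buyers to lose much if most lose little. We now ask for a guarantee that holds for each buyer. The utilities are again linear and the goods symmetric. Put

$$v_{ij}=\frac{m_iu_{ij}}{u_i(x_i^*)},\qquad b_{ij}=v_{ij}x^*_{ij}.$$

Under differential pricing, buyer $i$ buys only goods that give her $u_i(x_i^*)/m_i$ units of utility per unit of money. So $b_{ij}$ is her payment for good $j$, and $\sum_jb_{ij}=m_i$. The *spread* of $x^*$ is

$$R=\max\{b_{ij}/b_{i'j}: j\in G,\ i,i'\in N,\ b_{i'j}>0\}.$$

**THEOREM 6.1.** *Let the utilities be linear and the goods symmetric. There is a tariff equilibrium with block tariffs in which each buyer $i$ pays exactly $b_{ij}$ for each good $j$ and has utility at least $u_i(x_i^*)/(1+\ln R)$.*

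*Conversely, for every $R>1$ and $1\le\alpha<1+\ln R$, there is such a market, with two goods and spread $R$, in which every outcome gives some buyer $i$ utility less than $u_i(x_i^*)/\alpha$.*

We first construct the tariff for a single good.

**LEMMA 6.1.** *For each $j$ there are a block tariff $\tau_j$ and quantities $q_{ij}\ge0$ with the following properties for every $i$.*

1. *The quantity $q_{ij}$ maximizes $v_{ij}q-\tau_j(q)$ over $q\ge0$.*
2. *$\tau_j(q_{ij})=b_{ij}$.*
3. *$q_{ij}\le(1+\ln R)x^*_{ij}$, and $q_{ij}\ge x^*_{ij}$ whenever $b_{ij}>0$.*

*Proof.* By the first-order condition for $\ln W$, the allocation $x^*$ maximizes $\sum_{i,j}v_{ij}x_{ij}$ over feasible allocations. Exchanging two buyers' amounts of good $j$ preserves feasibility. Therefore $v_{ij}>v_{i'j}$ implies $x^*_{ij}\ge x^*_{i'j}$.

Drop the index $j$. We may order the buyers so that both $v_i$ and $x_i^*$ are nondecreasing, and then so is $b_i$. Some $b_i$ is positive, because some buyer values the good. The buyers with $b_i>0$ come last, and we number them $1,\dots,k$ in this order. Put $q_0=b_0=0$ and

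$$q_l=\sum_{h=1}^l\frac{b_h-b_{h-1}}{v_h}\qquad(1\le l\le k).$$

Let $\tau$ have slope $v_l$ on $[q_{l-1},q_l]$ and slope $v_k$ beyond $q_k$. Then $\tau$ is a block tariff and $\tau(q_l)=b_l$. Its slopes are at most $v_l$ to the left of $q_l$, and at least $v_l$ to the right. This proves properties 1 and 2 for these buyers. Every other buyer has $v_i\le v_1$, and we give her quantity zero, which satisfies all three properties.

Since $v_h\le v_l$ for $h\le l$, we have $q_l\ge b_l/v_l=x_l^*$. On the other side, using $1-1/r\le\ln r$,

$$q_l=\sum_{h=1}^lx_h^*\Big(1-\frac{b_{h-1}}{b_h}\Big)\le x_l^*\Big(1+\sum_{h=2}^l\ln\frac{b_h}{b_{h-1}}\Big)\le(1+\ln R)\,x_l^* .\qquad∎$$

*Proof of Theorem 6.1.* Let $\Lambda=1+\ln R$. Put $t_j(q)=\tau_j(\Lambda q)$ and $w_{ij}=q_{ij}/\Lambda$. Then $w\le x^*$, so $w$ is feasible.

The bundle $w_i$ maximizes $\Lambda\sum_jv_{ij}y_j-t(y)$ over all $y\ge0$, and it costs exactly $\sum_jb_{ij}=m_i$. Since $(v_{ij})_j$ is a positive multiple of $(u_{ij})_j$, no affordable bundle has higher utility. Goods with $b_{ij}=0$ contribute nothing to $u_i(x_i^*)$, so property 3 gives $u_i(w_i)\ge u_i(x_i^*)/\Lambda$. Lemma 4.1 completes the first part.

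For the converse, fix integers $K$ and $Q$. Put $\eta=(R-1)/K$ and $\mu_k=1+k\eta$ for $0\le k\le K$. We leave money unnormalized. Good $A$ is nonexclusive with supply 1, and good $B$ is exclusive with supply $\eta$. One buyer has money $\eta$ and utility $y_B$. For each $k$ there is a group of $Q$ buyers with money $\mu_k$ and utility $\mu_ky_A+y_B$.

Let $x^*$ give one unit of $A$ to everyone and all of $B$ to the single buyer. For this allocation $v_{iB}=1$ for every buyer, and $v_{iA}=\mu_k$ in group $k$. So $x^*$ maximizes $\sum v_{ij}x_{ij}$, and hence $W$. The positive payments for $A$ are the $\mu_k$, and there is only one positive payment for $B$. Thus the spread is $R$.

Suppose that some outcome gives every buyer at least $1/\alpha$ of her utility in $x^*$. The single buyer then obtains at least $\eta/\alpha$ units of $B$ at a cost of at most $\eta$. From each group $k$ choose a buyer who holds at most $\eta/Q$ of $B$, and let $a_k$ be her amount of $A$. Then $a_0\ge1/\alpha-\eta/Q$.

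For $k\ge1$, the chosen buyer can afford $a_{k-1}$ units of $A$ together with the single buyer's amount of $B$, since $\mu_{k-1}+\eta=\mu_k$. Therefore

$$\mu_ka_k+\eta/Q\ \ge\ \mu_ka_{k-1}+\eta/\alpha .$$

Dividing by $\mu_k$ and summing over $k$,

$$1\ \ge\ a_K\ \ge\ \frac1\alpha-\frac\eta Q+\Big(\frac1\alpha-\frac1Q\Big)\sum_{k=1}^K\frac\eta{\mu_k}.$$

The sum is a Riemann sum for $\int_1^R d\mu/\mu$. As $K,Q\to\infty$, the right side tends to $(1+\ln R)/\alpha>1$. So for large $K$ and $Q$ no such outcome exists. ∎

## References

[1] B. R. Chaudhury, J. Garg, E. Sharma and J. Song. Revenue-optimal pricing for budget-constrained buyers in data markets. arXiv:2602.13897, 2026.

[2] X. Chen and S.-H. Teng. Spending is not easier than trading: on the computational equivalence of Fisher and Arrow-Debreu equilibria. In *Proc. ISAAC*, 2009.

[3] J. P. Conley and M. H. Wooders. Anonymous Lindahl pricing in a Tiebout economy with crowding types. *Canadian Journal of Economics* 31, 1998.

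[4] E. Eisenberg and D. Gale. Consensus of subjective probabilities: the pari-mutuel method. *Annals of Mathematical Statistics* 30, 1959.

[5] D. K. Foley. Lindahl's solution and the core of an economy with public goods. *Econometrica* 38, 1970.

[6] J. Garg, Y. Tao and L. A. Végh. Approximating competitive equilibrium by Nash welfare. In *Proc. SODA*, 2025. arXiv:2402.09994.

[7] N. Garg, A. Goel and B. Plaut. Markets for public decision-making. arXiv:1807.10836, 2018.

[8] A. Goel, R. Hulett and B. Plaut. Markets beyond Nash welfare for Leontief utilities. In *Proc. WINE*, 2019.

[9] A. Goel and B. Plaut. Counteracting inequality in markets via convex pricing. arXiv:2009.09351, 2020.

[10] K. Jain, V. V. Vazirani and Y. Ye. Market equilibria for homothetic, quasi-concave utilities and economies of scale in production. In *Proc. SODA*, 2005.

[11] L. Lovász. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*, Springer, 1983.

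[12] A. W. Marshall and I. Olkin. *Inequalities: Theory of Majorization and Its Applications*. Academic Press, 1979.

[13] R. B. Myerson. Optimal auction design. *Mathematics of Operations Research* 6, 1981.

[14] P. Norman. Efficient mechanisms for public goods with use exclusions. *Review of Economic Studies* 71, 2004.

[15] Y. Tao, Y. Xing and W. Zheng. Unifying Fisher market equilibria and Lindahl equilibria through joint production. arXiv:2612.50391.

[16] V. V. Vazirani. Spending constraint utilities with applications to the Adwords market. *Mathematics of Operations Research* 35, 2010.

[17] L. A. Végh. A strongly polynomial algorithm for a class of minimum-cost flow problems with separable convex objectives. *SIAM Journal on Computing* 45, 2016. arXiv:1110.4882.
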